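# A short proof of bootstrap validity for distribution functions under measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the bootstrap confidence band of Adusumilli, Otsu and Whang for the cumulative distribution function (cdf) of $X^*$, based on repeated measurements $X^*+\epsilon$ with an unknown symmetric error density. Under their conditions on the distributions and the bandwidth, we give a short self-contained proof that the band has asymptotically exact coverage for the kernel-smoothed cdf. The same holds for the cdf itself if the kernel has sufficiently high order (ordinary smooth errors) or a sufficiently wide flat top (super smooth errors). Some added restriction is unavoidable: the original hypotheses include integrability conditions that cannot be met, and without them they admit examples whose coverage tends to zero. Our proof conditions on the measurement errors, which makes the estimated deconvolution kernel nonrandom. It needs no strong approximation, coupling theorem or entropy bound.

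## 1. Introduction

We study confidence bands for the cdf $F_{X^*}$ of a variable seen only through repeated noisy measurements $X=X^*+\epsilon$. Hall and Lahiri (2008) analyzed the deconvolution estimator of $F_{X^*}$ for a known error density $f_\epsilon$. Delaigle, Hall and Meister (2008) studied deconvolution when a symmetric $f_\epsilon$ is estimated from replicates. Adusumilli, Otsu and Whang (SIER Working Paper 108, hereafter AOW) combined the two. Their Theorem 1 asserts that resampling the pooled observations gives a valid uniform band, for both ordinary and super smooth errors. All our references to AOW concern that working paper. We have not compared it with the journal version (Adusumilli, Kurisu, Otsu and Whang, 2020).

AOW first treat known $f_\epsilon$, following Bissantz, Dümbgen, Holzmann and Munk (2007). This uses Komlós–Major–Tusnády approximations for the sample and the resample, stochastic integrals, an entropy bound and an anti-concentration theorem. They then compare the estimators with known and estimated $f_\epsilon$. The argument takes nine lemmas and leaves the super smooth comparison to analogy. For densities, Kato and Sasaki (2018) replace strong approximation by general coupling theorems for suprema. They also compare with the known-error estimator, and for super smooth errors they require an auxiliary sample of larger order than the main one. Kurisu and Otsu (2022) obtain bands from replicates with a bootstrap based on subsamples.

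Our first contribution is a direct proof, which rests on three observations.

1. The estimated kernel depends only on the errors. Given all the errors, the estimator is already a sum of independent terms, so no known-error theory is needed.
2. In the frequency domain, the conditional covariances of the estimator and of its bootstrap version are explicit and have the same leading term.
3. One logistic test function gives both the Gaussian approximation and the anti-concentration bound, and crude bounds on the summands suffice.

The two smoothness classes then differ only in the estimates of three integrals and of the bias. The outside tools are Hoeffding's inequality, Fourier inversion and textbook facts about normal vectors.

Our second contribution concerns the statement. Read literally, AOW's Theorem 1 is vacuous, because their conditions (10) and (13) never hold. We do not exploit this, and instead delete those conditions. Under the remaining ones, the band covers the smoothed cdf with probability tending to $1-\alpha$. For ordinary smooth errors, AOW's conclusion about $F_{X^*}$ follows provided the kernel order is at least the smoothness index, a proviso implicit in the bias bound they quote. For super smooth errors it follows, at their bandwidth, for kernels with a wide enough flat top. Counterexamples show that in neither case does the conclusion hold for all the kernels AOW allow.

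Several ideas are borrowed. Proving validity through anti-concentration, without a limit distribution, is due to Chernozhukov, Chetverikov and Kato (2014), and Kato and Sasaki (2018) also treat a smoothed target first. Our Lemma 2 is not new, although we prove it in full. Its first part is Nazarov's (2003) inequality, for which proofs by integration by parts appear in Chernozhukov, Chetverikov, Kato and Koike (2026) and Chernozhukov and Koike (2026). Its second part is a crude form of the Slepian–Stein argument of Chernozhukov, Chetverikov and Kato (2013). We take the logistic test function from Chernozhukov, Chetverikov, Kato and Koike (2026), who trace it to McFadden (1989). Our variance bound linearizes the sine near zero, as does AOW's Lemma 8.

Section 2 states the result and Section 3 examines the original assumptions. Appendix A proves the theorems and Appendix B the lemmas.

## 2. Main result

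### 2.1. Setup and estimator

The data are $X_{i,j}=X_i^*+\epsilon_{i,j}$ for $j\le N_i$ and $i\le n$. Put $M=\sum_iN_i$ and $N=\frac12\sum_iN_i(N_i-1)$. Let $\varphi$ and $\psi$ be the characteristic functions of $\epsilon$ and $X^*$. Given a bandwidth $h$ and a kernel with Fourier transform $K^{\rm ft}$, define

$$
\hat\varphi(\omega)=\Big|\frac1N\sum_i\sum_{j<k}\cos\{\omega(X_{i,j}-X_{i,k})\}\Big|^{1/2},
$$

$$
\hat F(t)=\frac12+\frac1M\sum_{i,j}\frac1{2\pi}\int_{-1/h}^{1/h}\frac{\sin\{\omega(t-X_{i,j})\}}{\omega}\,\frac{K^{\rm ft}(h\omega)}{\hat\varphi(\omega)}\,d\omega .
$$

AOW print $1/N$ in place of $1/M$, but their proofs treat the sum as an average, as we do. Our proof shows that the integral converges absolutely with probability approaching one.

The smoothed cdf is

$$
F_h(t)=\frac12+\frac1{2\pi}\int\frac{E\sin\{\omega(t-X^*)\}}{\omega}K^{\rm ft}(h\omega)\,d\omega. \tag{1}
$$

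Fix a compact interval $\mathcal T$, write $\|g\|=\sup_{t\in\mathcal T}|g(t)|$, and let $T_n=\|\hat F-F_{X^*}\|$.

### 2.2. Bootstrap approximation

Draw $M$ values $X^\#_{i,j}$ with replacement from the pooled observations, and compute $\hat F^\#$ from them with $\hat\varphi$ held fixed. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|\hat F^\#-\hat F\|$ given the data. Throughout, $c$ and $C$ are positive constants that may change between occurrences.

**Assumption C.** (i) The $X_i^*$ and $\epsilon_{i,j}$ are mutually independent copies of $X^*$ and $\epsilon$, with $1\le N_i\le C$ and $N\ge cn$. (ii) $E|X^*|+E|\epsilon|<\infty$, and the density $f_X$ is bounded away from zero on a neighborhood of $\mathcal T$. (iii) $|\psi(\omega)|\le C(1+|\omega|)^{-\gamma}$ for some $\gamma>0$. (iv) $f_\epsilon$ is even and $\varphi$ has no zeros. (v) $K^{\rm ft}$ is even, takes values in $[0,1]$, vanishes outside $[-1,1]$, and is continuous and positive on $(-1,1)$.

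The bound $N\ge cn$ is automatic when unreplicated units are discarded, as in AOW. Part (iv) implies $\varphi>0$. Part (v) includes AOW's kernels

$$
K^{\rm ft}(u)=(1-|u|^q)^r\,\mathbb I\{|u|\le1\},\qquad q,r\ge2. \tag{2}
$$

**Assumption OS.** (i) $\varphi(\omega)\asymp(1+|\omega|)^{-\beta}$, where $\beta>1/2$ and $\gamma>\beta+1/2$. (ii) $n^\nu h\to0$ for some $\nu>0$, $nh^{4\beta}/\log n\to\infty$, and $nh^3/\log^9n\to\infty$.

These conditions are weaker than those of AOW, who require $\gamma>\beta+1$ and $nh^{4\beta+1}\to\infty$. The latter implies our last condition because $4\beta+1>3$.

**Assumption SS.** (i) $\varphi(\omega)\asymp|\omega|^{\lambda_0}\exp(-|\omega|^\lambda/\mu)$ for large $|\omega|$, where $\lambda,\mu>0$ and $\lambda_0\in\mathbb R$. (ii) $h^{-\lambda}/\log n\to\mu/2$. (iii) $\int|\omega|^{4\lambda}|\psi(\omega)/\varphi(\omega)|^2d\omega<\infty$.

These are also weaker. AOW's bandwidth satisfies (ii), and they impose (iii) with an exponent $2a>\lambda(2r+1)+3$ in place of $4\lambda$.

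The last assumption serves only to control the deterministic bias $F_h-F_{X^*}$.

**Assumption B.** Under OS, there are $q,\xi>0$ such that $1-K^{\rm ft}(u)\le C|u|^q$ and $n^{1+2\xi}h^{2(\beta+\min\{\gamma,q\})-1}\to0$. Under SS, $K^{\rm ft}=1$ on $[-u_0,u_0]$ for some $u_0>2^{-1/\lambda}$.

For a kernel (2) with $q\ge\gamma$, the OS part is exactly AOW's undersmoothing condition. AOW do not state $q\ge\gamma$, but they take their bias bound from Hall and Lahiri (2008), whose Theorem 3.2 assumes that the kernel order exceeds the smoothness index by more than $1/2$. The SS part asks for a flat-top kernel (see Politis and Romano, 1999), such as the sinc kernel.

**Theorem 1.** *Under Assumption C and either OS or SS,*

$$P\{\|\hat F-F_h\|\le\hat c_\alpha\}\to1-\alpha .$$

*If Assumption B also holds, then*

$$P\{T_n\le\hat c_\alpha\}\to1-\alpha .$$

**Remark 1.** AOW claim only the lower bound $1-\alpha-o(1)$. Theorem 1 gives the limit and uses none of their conditions (9), (10), (11) and (13) on the deconvolution kernel.

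**Remark 2.** Under SS, $\varphi(1/h)^2=n^{-1+o(1)}$ lies far below the $n^{-1/2}$ sampling error of $\hat\varphi^2$. A proof based on $\hat\varphi/\varphi\to1$ is therefore unavailable at this bandwidth. Conditioning on the errors avoids the need for it.

## 3. The original assumptions

AOW define $\mathbb K(u)=\pi^{-1}\int_0^1\cos(\omega u)K^{\rm ft}(\omega)\varphi(\omega/h)^{-1}d\omega$. They let $\bar{\mathbb K}$ be the same integral over $[h\omega_0,1]$, for a fixed $\omega_0>0$. Their conditions (10), for ordinary smooth errors, and (13), for super smooth errors, are upper bounds on $\int|\mathbb K-\bar{\mathbb K}|$.

**Theorem 2.** *Let the kernel be given by (2).*

*(i) Under Assumption C (iv), $\int|\mathbb K-\bar{\mathbb K}|=\infty$ whenever $h\omega_0<1$.*

*(ii) Let $X^*\sim N(0,2)$, $N_i=2$ and $\mathcal T=[-1,1]$. Suppose that either*

- *(a) $\epsilon$ is standard Laplace, $q=2$ and $h=n^{-1/10}$; or*
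- *(b) $\epsilon\sim N(0,1)$, $q\ge2$ is arbitrary and $h=(\log n-2\log\log n)^{-1/2}$.*

*Then every hypothesis of AOW's Theorem 1 holds, apart from their (10) in case (a) and their (13) in case (b), and yet $P\{T_n\le\hat c_\alpha\}\to0$.*

**Remark 3.** Assumption B thus cannot be replaced by AOW's remaining conditions in either smoothness class. In case (b), raising the kernel order does not help.

## Appendix A. Proofs of theorems

**Notation.** Let $E_\epsilon$ denote expectation given all the errors, and $E^\#$ expectation over the resample. Put $\eta=\sqrt{\log n/n}$. Both OS and SS give $h\to0$ and $nh^3\to\infty$, and Assumption C gives $M\asymp N\asymp n$.

Apply Lemma 1 with one summand per unit. With probability approaching one, uniformly over $|\omega|,|\omega'|\le2/h$,

$$
\begin{aligned}
\bar\varphi(\omega)&:=\frac1M\sum_{i,j}e^{\mathrm i\omega\epsilon_{i,j}}=\varphi(\omega)+O(\eta),\\
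\bar\varphi_X(\omega)&:=\frac1M\sum_{i,j}e^{\mathrm i\omega X_{i,j}}=\psi(\omega)\varphi(\omega)+O(\eta),\\
\Xi(\omega,\omega')&:=\frac1{2N}\sum_i\sum_{j\ne k}e^{\mathrm i\omega\epsilon_{i,j}+\mathrm i\omega'\epsilon_{i,k}}=\varphi(\omega)\varphi(\omega')+O(\eta).
\end{aligned}\tag{3}
$$

Bounds on random quantities below are understood to hold on this event, on which we never condition. Since $\hat\varphi(\omega)^2=|\Xi(\omega,-\omega)|$, the function $\hat\varphi$ depends only on the errors, and

$$
|\hat\varphi^2-\varphi^2|\le C\eta,\qquad |\hat\varphi-\bar\varphi|\le|\hat\varphi^2-\varphi^2|/\varphi+C\eta\le C\eta/\varphi. \tag{4}
$$

On $\Omega=\{n^{-2}\le|\omega|\le1/h\}$, define

$$
w(\omega)=\frac{K^{\rm ft}(h\omega)}{2\pi|\omega|\hat\varphi(\omega)}\ge0,\qquad \ell(u)=\int_\Omega\sin(|\omega|u)\,w(\omega)\,d\omega .
$$

Then $\ell(t-x)=\int_\Omega e^{\mathrm i\omega x}w_t(\omega)d\omega$, where $w_t(\omega)=\mathrm i\,\mathrm{sgn}(\omega)e^{-\mathrm i\omega t}w(\omega)$ has modulus $w(\omega)$. The three integrals that govern the proof are

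$$
b=\int_\Omega w,\qquad \sigma=h^{3/2}\int_\Omega|\omega|\,w,\qquad D=\int_\Omega\Big(\varphi+\frac{|\psi|}{\varphi}\Big)w .
$$

Note that $|\ell|\le b$, $|\ell'|\le h^{-3/2}\sigma$ and $\sigma\le b$.

### A.1. Proof of Theorem 1

Let $F=F_h$ for the first claim and $F=F_{X^*}$ for the second. By Lemma 3 under OS, and Lemma 4 under SS, $b$ is finite with probability approaching one and

$$
\frac{(1+D)\log^{3/2}n}{\sigma}\overset p\to0,\qquad
\frac{b^3\log^{9/2}n}{\sqrt n\,\sigma^3}\overset p\to0,\qquad
\frac{\sqrt{n\log n}\,\|F-F_h\|}{\sigma}\overset p\to0. \tag{5}
$$

**Step 1: reduction to independent sums.** Let $Z$ and $Z^\#$ be the vectors of values, at $n^2$ equally spaced points of $\mathcal T$, of

$$
\frac1{\sqrt M}\sum_{i,j}\{\ell(t-X_{i,j})-E_\epsilon\ell(t-X_{i,j})\}
\quad\text{and}\quad
\frac1{\sqrt M}\sum_{i,j}\{\ell(t-X^\#_{i,j})-E^\#\ell(t-X^\#_{i,j})\}.
$$

Given the errors, $\ell$ is fixed and $Z$ is a sum of $n$ independent centered vectors, one per unit. Given the data, $Z^\#$ is a sum of $M$ independent centered vectors. All summands are bounded by $Cb/\sqrt n$ in the maximum norm $|\cdot|_\infty$.

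Three approximations lead from the statistics to these vectors.

- On $|\omega|<n^{-2}$ we have $\hat\varphi\ge1/2$. Deleting these frequencies therefore changes $\hat F$, $\hat F^\#$ and $F_h$ by at most $Cn^{-2}(1+\max|X_{i,j}|)=O_p(1/n)$.
- After the deletion, $E_\epsilon\hat F(t)-F_h(t)=\int_\Omega\psi(\bar\varphi-\hat\varphi)w_t$, which is $O(\eta D)$ by (4). Also $E^\#\hat F^\#=\hat F$.
- Restricting either sum to the grid changes its supremum norm by at most $C\sqrt n\,h^{-3/2}\sigma n^{-2}\le C\sigma/n$.

By (5), there is consequently an $R=o_p(\sigma/\sqrt{\log n})$, not depending on the resample, such that

$$
\big|\sqrt M\|\hat F-F\|-|Z|_\infty\big|\le R,\qquad
\big|\sqrt M\|\hat F^\#-\hat F\|-|Z^\#|_\infty\big|\le R. \tag{6}
$$

**Step 2: covariances.** For grid points $s,t$, put

$$
\Sigma_{st}=\int\ell(s-x)\ell(t-x)f_X(x)\,dx=\iint_{\Omega^2}(\psi\varphi)(\omega+\omega')\,w_s(\omega)w_t(\omega')\,d\omega\,d\omega'.
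$$

The conditional covariances of $Z$ and $Z^\#$ are the same double integral with $(\psi\varphi)(\omega+\omega')$ replaced, respectively, by

$$
\{\psi(\omega+\omega')-\psi(\omega)\psi(\omega')\}\Big\{\bar\varphi(\omega+\omega')+\frac{2N}M\Xi(\omega,\omega')\Big\}
\quad\text{and}\quad
\bar\varphi_X(\omega+\omega')-\bar\varphi_X(\omega)\bar\varphi_X(\omega').
$$

The term with $\Xi$ accounts for the dependence between replicates. By (3), both expressions equal

$$(\psi\varphi)(\omega+\omega')+O\big(\eta+\varphi(\omega)\varphi(\omega')+|\psi(\omega)\psi(\omega')|\big).$$

Hence both covariance matrices are entrywise within $C(\eta b^2+D^2)$ of $\Sigma$.

For $0\le u\le h$ and $\omega\in\Omega$ we have $\sin(|\omega|u)\ge|\omega|u/2$. Since $w\ge0$, this gives $\ell(u)\ge uh^{-3/2}\sigma/2$. Assumption C (ii) then yields

$$\Sigma_{tt}\ge c\int_0^h\ell(u)^2du\ge c\sigma^2 .$$

**Step 3: conclusion.** Let $H$ be the cdf of the maximum norm of a $N(0,\Sigma)$ vector. It is determined by $\hat\varphi$, so it is fixed under either conditioning. Fix $\rho>0$ and apply Lemma 2 (ii) with $p=n^2$ and $\tau=\rho\log^{-3/2}n$. The conditional cdfs of $|Z|_\infty$ and $|Z^\#|_\infty$ are both uniformly within

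$$
C\Big\{\frac{(\eta b^2+D^2)\log^3n}{\rho^2\sigma^2}+\frac{b^3\log^{9/2}n}{\rho^3\sqrt n\,\sigma^3}+\rho+n^{-2}\Big\}=C\rho+o_p(1)
$$

of $H$, where we used (5) and $\sigma\le b$. As $\rho$ is arbitrary, both distances are $o_p(1)$.

By Lemma 2 (i), $H$ is Lipschitz with constant $C\sqrt{\log n}/\sigma$, and in particular continuous. So $H(|Z|_\infty)$ is asymptotically uniform on $[0,1]$, and the value of $H$ at the conditional $(1-\alpha)$-quantile of $|Z^\#|_\infty$ tends to $1-\alpha$ in probability. By (6), that quantile is within $R$ of $\sqrt M\hat c_\alpha$. A shift by $R$ changes $H$ by $o_p(1)$, so

$$
H(\sqrt M\|\hat F-F\|)\overset d\to U[0,1],\qquad H(\sqrt M\hat c_\alpha)\overset p\to1-\alpha. \tag{7}
$$

Since $H$ is nondecreasing, the band covers $F$ when the first variable in (7) is below the second, and fails to cover when it is above. The coverage therefore tends to $1-\alpha$. ∎

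### A.2. Proof of Theorem 2

(i) The function $\mathbb K-\bar{\mathbb K}$ is the inverse Fourier transform of $K^{\rm ft}(\omega)\varphi(\omega/h)^{-1}\mathbb I\{|\omega|<h\omega_0\}$, which jumps at $h\omega_0$. An integrable function has a continuous transform, so $\mathbb K-\bar{\mathbb K}$ is not integrable.

(ii) In AOW's notation, take $\beta=2$ and $\gamma=4$ in case (a). Their bandwidth conditions hold because $nh^9=n^{1/10}$ and $nh^{11}=n^{-1/10}$. In case (b), take $\lambda=\mu=2$, $\lambda_0=0$, $\vartheta_1=-1$ and $\gamma=2r+6$. Then $\vartheta=2r+3/2$, their restrictions on $\vartheta_1$ read $-5/4<\vartheta_1<0$, and $\psi/\varphi=e^{-\omega^2/2}$. Their conditions on the distributions are immediate in both cases.

Next let $g(\omega)=K^{\rm ft}(\omega)/\varphi(\omega/h)$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int|\mathbb K|\le C(\|g\|_{L^2}+\|g'\|_{L^2})$. This is $O(h^{-2})$ in (a) and $O(h^{-2}e^{1/(2h^2)})$ in (b), which verifies their (9) and (11).

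Our Assumptions C and OS or SS also hold, so (7) applies with $F=F_h$. Since $\Sigma_{tt}\le b^2$, a union bound gives $1-H(3b\sqrt{\log n})\le2n^{-5/2}$. Thus (7) implies $\hat c_\alpha+\|\hat F-F_h\|=O_p(b\eta)$. By Lemmas 3 and 4, $b=O_p(n^{1/5})$ in (a) and $b=O_p(n^{1/4})$ in (b). In both cases $b\eta=o_p(h^q)$.

On the other hand, (8) below and dominated convergence give

$$
h^{-q}\{F_{X^*}(t)-F_h(t)\}\to\frac r{2\pi}\int|\omega|^q\,\frac{\sin\omega t}{\omega}\,e^{-\omega^2}d\omega .
$$

The limit is positive for small $t>0$. Hence $T_n\ge ch^q>\hat c_\alpha$ with probability approaching one. ∎

## Appendix B. Lemmas

### B.1. Lemmas for both cases

**Lemma 1.** *Let $g_1,\dots,g_n$ be independent random complex functions on $[-n,n]^2$, bounded by a constant, whose Lipschitz constants have uniformly bounded means. Then $\sup|\sum_i(g_i-Eg_i)|\le C\sqrt{n\log n}$ with probability approaching one.*

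*Proof.* At each point, Hoeffding's (1963) inequality for the real and imaginary parts gives $P\{|\sum_i(g_i-Eg_i)|>x\}\le4e^{-cx^2/n}$. Take $x=C\sqrt{n\log n}$ with $C$ large, and use a union bound over the $O(n^4)$ points of a grid of mesh $1/n$. The centered sum has Lipschitz constant $O_p(n)$, so leaving the grid costs $O_p(1)$. ∎

**Lemma 2.** *Let $G\sim N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma_{jj}\ge v^2$ for all $j$, where $v>0$. Let $H$ be the cdf of $|G|_\infty$ and put $L=\log(2p)$.*

*(i) $H$ is Lipschitz with constant $\sqrt{2L}/v$.*

*(ii) Let $S=\sum_{i=1}^mY_i$, where the $Y_i$ are independent and centered with $|Y_i|_\infty\le B$. Suppose that $\mathrm{Cov}(S)$ is entrywise within $\Delta$ of $\Sigma$. Then, for every $\tau>0$ and an absolute constant $C$,*

$$
\sup_x|P\{|S|_\infty\le x\}-H(x)|\le C\Big\{\frac{\Delta}{(v\tau)^2}+\frac{mB^3}{(v\tau)^3}+\tau L^{3/2}+\frac1p\Big\}.
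$$

*Proof.* Divide coordinate $j$ of every vector by $\Sigma_{jj}^{1/2}$ and append the negatives of all coordinates, keeping the same names. Now $G$ has $2p$ standard normal coordinates, so $E|G|_\infty\le\sqrt{2L}$. The bounds $B$ and $\Delta$ become $B/v$ and $\Delta/v^2$. The events of interest become $\{G\le a\}$ and $\{S\le a\}$, coordinatewise, where each $a_j$ is a $(1/v)$-Lipschitz function of $x$. Define

$$
f_a(z)=\Big(1+\sum_je^{(z_j-a_j)/\tau}\Big)^{-1},\qquad \pi_j(z)=f_a(z)\,e^{(z_j-a_j)/\tau}.
$$

Then $\sum_j\pi_j=1-f_a$, $\ \partial f_a/\partial a_j=f_a\pi_j/\tau$, and $\partial\pi_j/\partial z_k=\pi_j(\mathbb I\{j=k\}-\pi_k)/\tau$.

(i) Use the Gaussian identity $E[G_jg(G)]=\sum_k\Sigma_{jk}E\,\partial_kg(G)$ and the bound $\Sigma_{jk}\le1=\Sigma_{jj}$. With all functions evaluated at $G$,

$$
\sqrt{2L}\ge E\sum_jG_j\pi_j=\frac1\tau E\Big[\sum_j\pi_j-\sum_{j,k}\Sigma_{jk}\pi_j\pi_k\Big]\ge\frac1\tau E[f_a(1-f_a)]=\sum_j\Big|\frac{\partial Ef_a}{\partial a_j}\Big| .
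$$

So $a\mapsto Ef_a(G)$ is $\sqrt{2L}$-Lipschitz in the maximum norm. As $\tau\to0$, $f_a(G)\to\mathbb I\{G\le a\}$ almost surely, which proves (i).

(ii) Shifting all thresholds by $s=2\tau L$ gives

$$f_{a-s}(z)-1/p\le\mathbb I\{z\le a\}\le f_{a+s}(z)+1/p .$$

By the Lipschitz bound just proved, the distance in (ii) is at most

$$\sup_a|Ef_a(S)-Ef_a(G)|+2s\sqrt{2L}+2/p .$$

Fix $f=f_a$. The absolute partial derivatives of $1/f$ of order $k$ sum to at most $\tau^{-k}/f$. By the quotient rule, those of $f$ sum to at most $C\tau^{-k}$ for $k=2,3$.

Take $G$ independent of the $Y_i$ and put $S_u=\sqrt u\,S+\sqrt{1-u}\,G$. For $0<u<1$, the Gaussian identity gives

$$
2\frac d{du}Ef(S_u)=\sum_iu^{-1/2}E\langle\nabla f(S_u),Y_i\rangle-E\langle\nabla^2f(S_u),\Sigma\rangle .
$$

Expand $\nabla f$ about $S_u-\sqrt u\,Y_i$, which is independent of the centered vector $Y_i$. The $i$-th summand becomes

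$$E\langle\nabla^2f(S_u-\sqrt u\,Y_i),\mathrm{Cov}(Y_i)\rangle+O\big(B^3/(v\tau)^3\big).$$

Moving the argument of $\nabla^2f$ back to $S_u$ adds an error of the same order. After summing over $i$, the derivative is therefore $O(\Delta/(v\tau)^2+mB^3/(v\tau)^3)$. Integration over $u$ completes the proof. ∎

### B.2. Lemma under Assumption OS

The inversion formula of Gil-Pelaez (1951) says that (1), with $K^{\rm ft}$ replaced by $1$, equals $F_{X^*}(t)$. The integral converges absolutely by Assumption C (ii) and (iii). Thus, in both smoothness classes,

$$
F_{X^*}(t)-F_h(t)=\frac1{2\pi}\int\frac{E\sin\{\omega(t-X^*)\}}{\omega}\{1-K^{\rm ft}(h\omega)\}\,d\omega, \tag{8}
$$

where the expectation has modulus at most $|\psi(\omega)|$.

**Lemma 3.** *Under Assumptions C and OS, $b=O_p(h^{-\beta})$ and (5) holds for $F=F_h$. With Assumption B, it also holds for $F=F_{X^*}$.*

*Proof.* Since $\eta=o(h^{2\beta})$, (4) gives $\hat\varphi\asymp\varphi\asymp(1+|\omega|)^{-\beta}$ on $\Omega$. Integrating,

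$$
b\le Ch^{-\beta},\qquad\sigma\ge ch^{1/2-\beta},\qquad D\le C(1+h^{\gamma-2\beta})\log n .
$$

Hence $(1+D)/\sigma\le C(h^{\beta-1/2}+h^{\gamma-\beta-1/2})\log n=O(n^{-c})$ and $(b/\sigma)^3\le Ch^{-3/2}$. These give the first two limits in (5).

Under Assumption B, (8) gives $\|F_{X^*}-F_h\|\le Ch^{\min\{\gamma,q\}}\log n$. The third ratio in (5) is then $O(n^{-\xi}\log^{3/2}n)$. ∎

### B.3. Lemma under Assumption SS

Here $\hat\varphi$ may vanish at high frequencies, so we bound $1/\hat\varphi$ in expectation. We use the familiar device of bounding a density by integration by parts (cf. Nualart, 2006, Section 2.1).

**Lemma 4.** *Under Assumptions C and SS, $b=O_p(n^{1/4})$ and (5) holds for $F=F_h$. With Assumption B, it also holds for $F=F_{X^*}$.*

*Proof.* Let $\Omega_1=\{1/5\le|h\omega|^\lambda\le1\}$. We first find an event $A$ with $P(A)\to1$ such that

$$
\sup_{\omega\in\Omega_1}E[\mathbb I_A/\hat\varphi(\omega)]\le Cn^{1/4}. \tag{9}
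$$

The angles $\theta_{i,j}=\omega\epsilon_{i,j}$ modulo $2\pi$ have density $g(\theta)=1+2\sum_{m\ge1}\varphi(m\omega)\cos m\theta$ relative to the uniform law. By SS (i), $g\ge1/2$ and $|g'|\le1$ for all $\omega\in\Omega_1$ once $n$ is large. Put

$$
U=\sum_i\sum_{j<k}\cos(\theta_{i,j}-\theta_{i,k}),\qquad V_i=\frac{\partial U}{\partial\theta_{i,1}},\qquad W_i=\frac{\partial V_i}{\partial\theta_{i,1}}+V_i\frac{g'(\theta_{i,1})}{g(\theta_{i,1})} .
$$

The variables $V_i$ and $W_i$ are bounded and depend only on unit $i$. For uniform angles $EV_i^2$ would equal $(N_i-1)/2$, so $g\ge1/2$ gives $EV_i^2\ge c(N_i-1)$. By Lemma 1, for small $c$ the event

$$A=\Big\{\sum_iV_i^2\ge cn\text{ for all }\omega\in\Omega_1\Big\}$$

has probability tending to one.

For continuously differentiable $\chi$, integration by parts on the circle gives $E[\chi'(U)V_i^2]=-E[\chi(U)W_i]$. Taking $\chi=1$ shows that $EW_i=0$. Taking $\chi$ to be a cdf and summing over $i$ gives

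$$cn\,E[\mathbb I_A\chi'(U)]\le E\Big|\sum_iW_i\Big|\le C\sqrt n .$$

As $\chi'$ can be any continuous probability density, the measure $P(A\cap\{U\in\cdot\})$ has a density bounded by $C/\sqrt n$. Splitting at $|U|=\sqrt n$ yields $E[\mathbb I_A|U|^{-1/2}]\le Cn^{-1/4}$. Since $\hat\varphi^2=|U|/N$, this proves (9).

We now estimate the three integrals. By SS (i) and (ii), $\varphi(\omega)=n^{-|h\omega|^\lambda/2+o(1)}$ uniformly on $\Omega$.

- On $\Omega\setminus\Omega_1$ we have $\varphi\ge n^{-1/10-o(1)}$, so $\hat\varphi\ge\varphi/2$ by (4). This range contributes at most $n^{1/5+o(1)}$ to $b$ and to $D$.
- On $\Omega_1$, (9) gives $E[\mathbb I_Aw]\le Chn^{1/4}$. Also $\int_{\Omega_1}(\varphi+|\psi|/\varphi)\le Ch^{2\lambda-1/2}$, by SS (i), SS (iii) and the Cauchy–Schwarz inequality.
- On $2/3\le|h\omega|^\lambda\le3/4$ we have $\varphi^2\le\eta$, so $\hat\varphi\le C\sqrt\eta$ by (4), while $K^{\rm ft}(h\omega)\ge c$.

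With Markov's inequality, these facts give

$$
b=O_p(n^{1/4}),\qquad D=O_p(n^{1/4}h^{2\lambda+1/2}),\qquad\sigma\ge c\,n^{1/4}h^{1/2}\log^{-1/4}n .
$$

Since $h^{2\lambda}\asymp\log^{-2}n$, the first ratio in (5) is $O_p(\log^{-1/4}n)$. The second is $O_p(n^{-1/2}\log^Cn)$.

Finally, under Assumption B, (8) gives

$$
\|F_{X^*}-F_h\|\le\Big(\sup_{\omega\ge u_0/h}\varphi(\omega)\Big)\int_1^\infty\frac{|\psi(\omega)|}{\omega\varphi(\omega)}\,d\omega\le n^{-u_0^\lambda/2+o(1)},
$$

the integral being finite by SS (iii). The third ratio in (5) is thus at most $n^{1/4-u_0^\lambda/2+o(1)}$, which tends to zero because $u_0^\lambda>1/2$. ∎
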